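# Interdicting Network Flow Beyond the 1 − 1/e Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network flow interdiction game of Guo, An, Zick and Miao, a defender operates $k$ inspection stations at random, each with its own inspection probability, and a smuggler who knows the distribution routes a capacitated flow. Their greedy method guarantees a ratio of $1-1/\mathrm e\approx0.632$, measured on intercepted flow, with no polynomial bound on the running time. This paper contributes: i) a polynomial-time algorithm that outputs an efficiently samplable mixed strategy with ratio $7/10$ in the same measure, for every network and all inspection probabilities; ii) ratio $8/9$ when inspection is perfect, which matches the gap of our relaxation in that case; iii) a proof that some fixed ratio below $1$ is unattainable in polynomial time on general instances, unless NP = RP. The defender's best response is NP-hard to approximate beyond $1-1/\mathrm e$, so the game admits a better ratio than its own best-response problem.

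## 1 Introduction

An agency that can staff only a few checkpoints must randomize among them, because smugglers observe its habits and reroute. Guo *et al.* [2016] model this situation as the *Network Flow Interdiction Game* (*NFIG*). Their main approximation result, Theorem 6, concerns the profile $(\mathbf x',\mathbf f')$ computed by column and constraint generation with greedy columns. Let $|\mathbf f|$ be the amount of flow sent, $U_a$ the expected amount that arrives, and $U^*$ the value of the game. The theorem then reads

$$|\mathbf f'|-U_a(\mathbf x',\mathbf f')\ \ge\ (1-1/\mathrm e)\,(|\mathbf f'|-U^*).\tag{1}$$

The constant comes from the defender's best-response problem, which contains maximum coverage. A better best-response oracle is therefore not available unless P = NP. This leaves the following question:

> *Can a defender strategy with a ratio above $1-1/\mathrm e$ be computed in polynomial time on every instance?*

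**Our Contributions:** We answer the question affirmatively with an algorithm called *Cut and Direct Rounding* (*CDR*). It solves one compact linear program and mixes two roundings of the solution. We prove the following: i) *CDR* runs in polynomial time and satisfies (1) with $7/10$ in place of $1-1/\mathrm e$, against every feasible flow at once, with no restriction on the network, the budget or the inspection probabilities (THEOREM 4); ii) if all inspection probabilities equal $1$, one of the two roundings has ratio $8/9$ (THEOREM 5); iii) general instances admit no polynomial-time approximation scheme in this measure unless NP = RP (THEOREM 13). The strategies are given by samplers. They can be turned into explicit lists of pure strategies at an arbitrarily small loss (PROPOSITION 10). As in (1), all ratios concern the intercepted flow and are not multiplicative bounds on the flow that arrives.

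**Related Work:** Washburn and Wood [1995] solve the game between one inspector and one evader. For games with submodular payoffs, the usual approach transfers the ratio of a best-response oracle to a mixed strategy [Krause *et al.*, 2011; Kawase and Sumita, 2019]. Bahamondes and Dahan [2024] extend the result of Guo *et al.* in this way for an inspection game. Curvature [Sviridenko *et al.*, 2017] and concave coverage [Barman *et al.*, 2021] give better oracles when detection is weak, but their ratios return to $1-1/\mathrm e$ when perfect stations are allowed. To our knowledge, no larger constant was known for general *NFIG*.

With a perfect station on every arc, *NFIG* is path-based randomized network interdiction, the dual of maximum robust flow. Bertsimas *et al.* [2013; 2016] approximate the *surviving* flow, within factors that depend on the fraction of flow lost or grow linearly in $k$. Matuschke [2025] proves NP-hardness for every fixed $k\ge2$.

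Several of our tools come from earlier work. For perfect stations and no hard budget, Dahan *et al.* [2022] and Matuschke [2022] turn marginals into distributions that hit all paths, and our level sets are Matuschke's shortest-path construction. Combining one solution below the budget with one above it is a standard Lagrangian device, used for interdiction by Burch *et al.* [2003]. The constant $8/9$ appears in the work of Caskurlu *et al.* [2014] on budgeted coverage in bipartite graphs, and PROPOSITION 7 is a simultaneous version of that bound for many objectives. Dependent rounding is due to Srinivasan [2001] and Ageev and Sviridenko [2004]. The new ingredients are the constraint (4c), the division of an imperfect station's marginal into a base part and a cut part, and the proof that the two roundings compensate for each other.

**Motivating Example:** Consider $m$ consecutive bundles of $k$ parallel roads, with a perfect station on every road. Operating each station independently with probability $1/m$ lets a fraction $(1-1/m)^m\approx1/\mathrm e$ of the flow through. Operating one uniformly random bundle has the same marginals and stops everything. So correlation along cuts can recover the loss. Weak stations obstruct this idea, because a path may cross the chosen cut at a station that rarely detects anything. Our relaxation ensures that on such paths the uncorrelated rounding does better than its worst case.

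## 2 Preliminaries

An instance consists of a network $G=(V,E)$ with source $s$, sink $t$ and capacities $c_e\ge0$, a set $I$ of stations with inspection probabilities $\tau_i\in[0,1]$, and an integer budget $k$. All data are rational. Let $\mathcal P\neq\emptyset$ be the set of simple $s$-$t$ paths.

The model allows undirected edges and stations on nodes. We may nevertheless assume that $G$ is directed and $I\subseteq E$. Indeed, split each node into an entry and an exit joined by an arc that carries the node's station. Replace each undirected edge by one arc that carries its capacity and station, is entered from the exits of both endpoints, and leads to the entries of both. Give all auxiliary arcs capacity $\sum_e c_e$. Simple paths and feasible flows are preserved. We also delete the nodes that are unreachable from $s$. Throughout, $i\in p$ ranges over the stations on a path $p$.

**Strategies:** A pure defender strategy is a set $S\subseteq I$ with $|S|\le k$. Padding it to exactly $k$ stations never hurts. A mixed strategy $\mathbf x$ is a distribution over such sets. The attacker chooses a flow from

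$$\mathcal F=\Big\{\mathbf f\in\mathbb R_{\ge0}^{\mathcal P}:\ \sum\nolimits_{p\ni e}f_p\le c_e\ \ \forall e\in E\Big\},$$

and we write $|\mathbf f|=\sum_pf_p$.

**Utility:** The fraction of flow that survives on $p$ is $\Phi(S,p)=\prod_{i\in S\cap p}(1-\tau_i)$, and $\Phi(\mathbf x,p)$ is its expectation under $\mathbf x$. The attacker receives $U_a(\mathbf x,\mathbf f)=\sum_pf_p\Phi(\mathbf x,p)$, and the defender receives $-U_a(\mathbf x,\mathbf f)$.

**Equilibrium:** The value of the game is $U^*=\min_{\mathbf x}\max_{\mathbf f\in\mathcal F}U_a(\mathbf x,\mathbf f)$. We say that $\mathbf x$ has *ratio* $\alpha$ if

$$|\mathbf f|-U_a(\mathbf x,\mathbf f)\ \ge\ \alpha\,(|\mathbf f|-U^*)\qquad\forall\,\mathbf f\in\mathcal F.\tag{2}$$

Taking $\mathbf f$ to be a best response gives the form (1). If $F$ is the maximum flow value, (2) also implies $F-\max_{\mathbf f}U_a(\mathbf x,\mathbf f)\ge\alpha(F-U^*)$. Thus $\mathbf x$ achieves an $\alpha$ fraction of the largest possible reduction in traffic.

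## 3 Solution Approach

We begin with a relaxation whose variables are station marginals and arc prices, and then describe how it is rounded. All proofs are in Appendix A.

### 3.1 LP Relaxation

Define $w(\tau)=\tau+\tau^2+\tau^3/2$. The relaxation rests on two inequalities.

**Proposition 1.** *For every $T\subseteq I$, the product $\Pi=\prod_{i\in T}(1-\tau_i)$ satisfies*

$$\Pi+\sum\nolimits_{i\in T}\tau_i\ge1\qquad\text{and}\qquad\tfrac92\,\Pi+\sum\nolimits_{i\in T}w(\tau_i)\ge\tfrac52.\tag{3}$$

The first is the union bound. The second says that weak stations need considerably more total inspection probability than strong ones to make $\Pi$ small. Write $u(p)=\sum_{e\in p}u_e$ and consider the program

$$\min_{\mathbf y,\mathbf u}\quad\sum\nolimits_{e\in E}c_eu_e\tag{4a}$$

$$\text{s.t.}\quad u(p)+\sum\nolimits_{i\in p}\tau_iy_i\ge1\qquad\forall p\in\mathcal P\tag{4b}$$

$$\tfrac92\,u(p)+\sum\nolimits_{i\in p}w(\tau_i)\,y_i\ge\tfrac52\qquad\forall p\in\mathcal P\tag{4c}$$

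$$\sum\nolimits_{i\in I}y_i\le k,\qquad\mathbf y\in[0,1]^I,\qquad\mathbf u\ge\mathbf 0.\tag{4d}$$

**Proposition 2.** *Program (4) can be solved in polynomial time, and its value is at most $U^*$. If $(\mathbf y,\mathbf u)$ is optimal, $\alpha\in[0,1]$, and $\Phi(\mathbf x,p)\le1-\alpha+\alpha u(p)$ for all $p\in\mathcal P$, then $\mathbf x$ has ratio $\alpha$.*

From now on, $(\mathbf y,\mathbf u)$ is a fixed optimal solution.

### 3.2 Cut and Direct Rounding

A *coverage vector* is a vector $\mathbf q\in[0,1]^I$ with $\sum_iq_i\le k$. Let $\Psi(\mathbf q,p)=\prod_{i\in p}(1-\tau_iq_i)$. Dependent rounding implements a coverage vector within the budget.

**Proposition 3.** *Given a rational coverage vector $\mathbf q$, one can sample in expected polynomial time a set $S$ with $|S|\le k$, $\Pr[i\in S]=q_i$ for all $i$, and $\mathbb E\,\Phi(S,p)\le\Psi(\mathbf q,p)$ for all $p$.*

Hence a distribution over coverage vectors defines a mixed strategy: draw a vector and apply PROPOSITION 3. Algorithm 1 computes such a distribution explicitly.

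> **Algorithm 1:** *CDR* for *NFIG*
>
> 1. Solve program (4) to obtain $(\mathbf y,\mathbf u)$.
> 2. Compute the base vector $\mathbf r$ and the distribution of the level set $R_\theta$ (Section 4.1).
> 3. Apply Algorithm 2 to obtain the distribution of a vector $\mathbf h$.
> 4. Let $\mathbf x^{\rm cut}$ use the coverage vector $\mathbf q(\mathbf h)$ of (6), and let $\mathbf x^{\rm dir}$ use $\mathbf y$.
> 5. Return $\mathbf x=\frac38\mathbf x^{\rm cut}+\frac58\mathbf x^{\rm dir}$.

**Theorem 4.** *On every* NFIG *instance, Algorithm 1 runs in deterministic polynomial time and returns a distribution over $O(|I|)$ coverage vectors. The resulting mixed strategy $\mathbf x$ satisfies*

$$|\mathbf f|-U_a(\mathbf x,\mathbf f)\ \ge\ \tfrac7{10}\,(|\mathbf f|-U^*)\qquad\forall\,\mathbf f\in\mathcal F.$$

**Theorem 5.** *If $\tau_i=1$ for all $i\in I$, then $\mathbf x^{\rm cut}$ has ratio $8/9$.*

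**Comparison with Column and Constraint Generation:** The method of Guo *et al.* answers one attacker flow at a time, and an arbitrary flow can encode an arbitrary coverage instance. *CDR* never computes a best response for either player. It uses the fact that the constraints (4b) hold for *all* paths, and therefore define distances from $s$.

## 4 Cut Rounding

The strategy $\mathbf x^{\rm cut}$ is built in two steps. The first respects the budget only in expectation, and the second enforces it.

### 4.1 Level Sets

Put $a_i=\tau_iy_i$ for $i\in I$, and $a_e=0$ for the other arcs. Let $d(v)$ be the distance from $s$ to $v$ under the arc lengths $a_e+u_e$. By (4b), $d(t)\ge1$. For $\theta$ uniform on $[0,1)$, define the *level set*

$$R_\theta=\{\,i=(v,v')\in I:\ d(v)\le\theta<d(v)+a_i\,\}.$$

It takes at most $2|I|+1$ values, and its distribution is found by sorting the interval endpoints.

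Station $i$ lies in $R_\theta$ with probability at most $a_i$. The rest of its marginal becomes a *base coverage*

$$r_i=\frac{y_i-a_i}{1-a_i}\qquad(r_i=0\text{ if }a_i=1).\tag{5}$$

Then $0\le r_i\le y_i$, $\ r_i+(1-r_i)a_i=y_i$ and $\tau_ir_i<1$. A vector $\mathbf h\in[0,1]^I$ is added on top of the base as follows:

$$q_i(\mathbf h)=r_i+(1-r_i)h_i,\qquad C(\mathbf h)=\sum\nolimits_i(1-r_i)h_i,\qquad\kappa=k-\sum\nolimits_ir_i.\tag{6}$$

Thus $\mathbf q(\mathbf h)$ is a coverage vector exactly when $C(\mathbf h)\le\kappa$. We identify sets with their indicator vectors. Finally, define

$$\sigma_i=\frac{\tau_i(1-r_i)}{1-\tau_ir_i}\in[0,1],\qquad g_p(\mathbf h)=1-\prod_{i\in p}(1-\sigma_ih_i),\qquad B_p=\sum_{i\in p}\tau_ir_i.$$

The quantity $B_p$ measures how much the path relies on weak stations.

**Proposition 6.** *We have $\mathbb E\,C(R_\theta)\le\kappa$. For every path $p$ and every $\mathbf h\in[0,1]^I$,*

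$$\Psi(\mathbf q(\mathbf h),p)\le\mathrm e^{-B_p}\big(1-g_p(\mathbf h)\big)\qquad\text{and}\qquad\mathbb E\,g_p(R_\theta)\ge1-u(p)-B_p.$$

### 4.2 Budget Repair

Algorithm 2 pairs sets that exceed the budget with sets that leave part of it unused. It replaces each pair by two fractional vectors within the budget.

> **Algorithm 2:** Budget Repair
>
> Input: an explicit distribution $\pi$ over sets $R$ with $\mathbb E\,C(R)\le\kappa$.
>
> 1. While some $R_2$ with $\pi(R_2)>0$ has $C_2=C(R_2)>\kappa$:
>    - Choose $R_1$ with $\pi(R_1)>0$ and $C_1=C(R_1)<\kappa$. Define $\lambda\in(0,1)$ by $\lambda C_1+(1-\lambda)C_2=\kappa$.
>    - Subtract $\mu\lambda$ from $\pi(R_1)$ and $\mu(1-\lambda)$ from $\pi(R_2)$, with $\mu$ as large as possible while both stay nonnegative.
>    - Put $\rho=C_1/C_2$ and $b=(1-\lambda)(1-\rho)$. Put $\nu=(1-\lambda)\big(1-\frac1{9\rho}\big)$ if $\rho\ge\frac19$, and $\nu=0$ otherwise.
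>    - Output $\mathbf h^1=(1-b)\mathbf 1_{R_1}+b\,\mathbf 1_{R_1\cup R_2}$ with mass $\mu(1-\nu)$, and $\mathbf h^2=(b+\rho)\mathbf 1_{R_2}$ with mass $\mu\nu$.
> 2. Output every remaining set with its remaining mass.

**Proposition 7.** *Algorithm 2 runs in polynomial time. It outputs a distribution over vectors $\mathbf h\in[0,1]^I$ with $C(\mathbf h)\le\kappa$, and $\mathbb E\,g_p(\mathbf h)\ge\frac89\,\mathbb E\,g_p(R)$ for every path $p$.*

Since $g_p\ge0$, PROPOSITIONS 3, 6 and 7 give

$$\Phi(\mathbf x^{\rm cut},p)\le\varphi_{\rm cut}(u(p),B_p),\qquad\varphi_{\rm cut}(z,B)=\mathrm e^{-B}\Big(1-\tfrac89\max\{0,\,1-z-B\}\Big).\tag{7}$$

## 5 Direct Rounding

The bound (7) is strong when $B_p=0$, but at $(z,B)=(0,1)$ it equals $1/\mathrm e$. Constraint (4c) makes the direct rounding of $\mathbf y$ improve as $B_p$ grows.

**Proposition 8.** *For every path $p$,*

$$\Phi(\mathbf x^{\rm dir},p)\le\varphi_{\rm dir}(u(p),B_p),\qquad\varphi_{\rm dir}(z,B)=\exp\Big(-\max\big\{1-z,\ 1-\tfrac95z+\tfrac35B\big\}\Big).$$

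### 5.1 Mixing the Two Roundings

At $(z,B)=(0,0)$, the bound $\varphi_{\rm dir}$ also equals $1/\mathrm e$. The two worst cases occur at different points, and one fixed mixture handles all points.

**Proposition 9.** *For all $z\in[0,1]$ and $B\ge0$,*

$$\tfrac38\,\varphi_{\rm cut}(z,B)+\tfrac58\,\varphi_{\rm dir}(z,B)\ \le\ \tfrac3{10}+\tfrac7{10}z.$$

### 5.2 Explicit Strategies

Column generation returns a list of pure strategies, and our output can be put in that form as well.

**Proposition 10.** *Let $\mathbf x$ have ratio $\alpha$ and be given by an explicit distribution over coverage vectors. For $\varepsilon\in(0,1)$, one can compute in expected time polynomial in the input and $1/\varepsilon$ a mixed strategy supported on $O(|I|^3/\varepsilon^3)$ listed sets. With probability at least $1-\mathrm e^{-|I|}$, it has ratio $(1-\varepsilon)^2\alpha$.*

## 6 Limits of Approximation

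**Best Responses.** The next statement combines the set-cover encoding behind Theorem 2 of Guo *et al.* with the hardness result of Feige [1998]. It shows that THEOREMS 4 and 5 cannot be obtained by substituting a better general best-response oracle.

**Proposition 11.** *For every $\varepsilon>0$, it is NP-hard to find, for a given explicit flow, a pure strategy that intercepts at least $1-1/\mathrm e+\varepsilon$ times as much as a best response. This holds even with perfect inspection.*

**The Relaxation.** With perfect inspection, no rounding of (4) can be certified against its value with a constant above $8/9$.

**Proposition 12.** *There is an instance with perfect inspection and a flow $\mathbf f$ such that the value $L$ of (4) is less than $|\mathbf f|$, and $|\mathbf f|-U_a(\mathbf x,\mathbf f)\le\frac89(|\mathbf f|-L)$ for every $\mathbf x$.*

**General Algorithms.** Some constant loss is unavoidable.

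**Theorem 13.** *There is a constant $\alpha_0<1$ with the following property. Unless NP = RP, no polynomial-time algorithm outputs, for every* NFIG *instance, a mixed strategy of ratio $\alpha_0$ that can be sampled in expected polynomial time.*

## 7 Conclusion

The $1-1/\mathrm e$ guarantee on intercepted flow can be raised to $7/10$ in polynomial time on all instances, and to $8/9$ with perfect inspection. The improvement comes from the cut structure of the network, which best-response oracles do not use. We do not claim that either constant is the best attainable by a polynomial-time algorithm. Unless NP = RP, the threshold for general instances lies in $[7/10,\alpha_0]$, and determining it remains open.

## A Proofs

### A.1 Proof of Proposition 1

The first inequality is the union bound. For the second, we distinguish two cases.

*Case 1: some $j\in T$ has $\tau_j\ge7/9$.* Then $\frac92(1-\tau_j)\le1$. The union bound on $T\setminus\{j\}$ gives

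$$\tfrac92\Pi\ \ge\ \tfrac92(1-\tau_j)\Big(1-\sum_{i\in T\setminus\{j\}}\tau_i\Big)\ \ge\ \tfrac92(1-\tau_j)-\sum_{i\in T\setminus\{j\}}\tau_i.$$

The function $w$ is convex on $[0,1]$, with $w(1)=\frac52$ and $w'(1)=\frac92$. Hence $w(\tau_j)\ge\frac52-\frac92(1-\tau_j)$. Also $w(\tau_i)\ge\tau_i$ for the other stations. Adding these inequalities proves the claim.

*Case 2: all $i\in T$ have $\tau_i<7/9$.* The function

$$\frac{w(\tau)+\ln(1-\tau)}{\tau^3}=\frac1{2\tau}+\frac16-\sum_{j\ge4}\frac{\tau^{j-3}}j$$

is decreasing on $(0,1)$. It is positive at $7/9$, because $w(7/9)=2359/1458>1.6>\ln\frac92$. Therefore $w(\tau_i)\ge-\ln(1-\tau_i)$ for all $i\in T$, and $\sum_{i\in T}w(\tau_i)\ge-\ln\Pi$. Since $\xi\ge1+\ln\xi$ for $\xi>0$, we also have $\frac92\Pi\ge1+\ln\frac92+\ln\Pi$. Add the two bounds and use $\ln\frac92>\frac32$. ∎

### A.2 Proof of Proposition 2

Each of (4b) and (4c) is a lower bound on the $s$-$t$ distance under nonnegative arc lengths that are linear in $(\mathbf y,\mathbf u)$. Each can thus be written with one potential per node and one inequality per arc. This gives a linear program of polynomial size.

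Let $\mathbf x^*$ be an optimal strategy. By duality for the attacker's linear program, there is $\mathbf u^*\ge\mathbf 0$ with $\sum_ec_eu^*_e=U^*$ and $u^*(p)\ge\Phi(\mathbf x^*,p)$ for all $p$. Let $y_i^*=\Pr_{S\sim\mathbf x^*}[i\in S]$. Apply (3) to $T=S\cap p$ and take expectations. This shows that $(\mathbf y^*,\mathbf u^*)$ is feasible, so the value of (4) is at most $U^*$.

Finally, under the stated hypothesis every $\mathbf f\in\mathcal F$ satisfies

$$U_a(\mathbf x,\mathbf f)\le(1-\alpha)|\mathbf f|+\alpha\sum_eu_e\sum_{p\ni e}f_p\le(1-\alpha)|\mathbf f|+\alpha U^*,$$

which is (2). ∎

### A.3 Proof of Proposition 3

While two coordinates $i,j$ are fractional, consider the maximal segment in $[0,1]^I$ through $\mathbf q$ along which only $q_i$ and $q_j$ change and their sum is constant. Move to one of its two endpoints at random, preserving the mean. At least one more coordinate becomes integral.

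Along this segment, $\Psi(\cdot,p)$ is affine or is a quadratic with nonpositive leading coefficient. So its expectation does not increase.

If one fractional coordinate remains, round it to $1$ with probability equal to its value, and to $0$ otherwise. This preserves the expectation of $\Psi(\cdot,p)$. It also respects the budget, because $k$ is an integer. Marginals are preserved throughout, and $\Psi=\Phi$ on integral vectors. ∎

### A.4 Proof of Theorem 4

The running time and the number of coverage vectors follow from Propositions 2 and 7, since Algorithm 2 performs at most $2|I|+1$ iterations (Section A.7).

If $u(p)\le1$, then (7) and Propositions 8 and 9 give $\Phi(\mathbf x,p)\le\frac3{10}+\frac7{10}u(p)$. If $u(p)>1$, the same bound is trivial. Apply Proposition 2. ∎

### A.5 Proof of Theorem 5

Here $a_i=y_i$, so $\mathbf r=\mathbf 0$ and $B_p=0$. By (7), $\Phi(\mathbf x^{\rm cut},p)\le\frac19+\frac89u(p)$ for every $p$. Apply Proposition 2. ∎

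### A.6 Proof of Proposition 6

Since $\Pr[i\in R_\theta]\le a_i$, we have

$$\mathbb E\,C(R_\theta)\le\sum_i(1-r_i)a_i=\sum_i(y_i-r_i)\le\kappa.$$

The identity $1-\tau_iq_i(\mathbf h)=(1-\tau_ir_i)(1-\sigma_ih_i)$ and the bound $1-\tau_ir_i\le\mathrm e^{-\tau_ir_i}$ prove the inequality for $\Psi$.

For an arc $e=(v,v')$, let

$$J_e=[\,d(v),\ d(v)+a_e),\qquad K_e=[\,d(v)+a_e,\ d(v)+a_e+u_e).$$

Fix $p$ and $\theta\in[0,1)$. As $d(s)\le\theta<d(t)$, some arc $e=(v,v')$ of $p$ has $d(v)\le\theta<d(v')$. Because $d(v')\le d(v)+a_e+u_e$, we get $\theta\in J_e\cup K_e$. If $\theta\in J_e$, then $e$ is a station in $R_\theta$, and $1-g_p(R_\theta)\le1-\sigma_e$. In either case,

$$1-g_p(R_\theta)\le\sum_{e\in p}\mathbf 1[\theta\in K_e]+\sum_{i\in p}(1-\sigma_i)\,\mathbf 1[\theta\in J_i].$$

Taking expectations gives $1-\mathbb E\,g_p(R_\theta)\le u(p)+\sum_{i\in p}a_i(1-\sigma_i)$.

It remains to show $a_i(1-\sigma_i)\le\tau_ir_i$. By (5) and $\tau_ir_i\le a_i$,

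$$a_i(1-\tau_i)=\tau_i(y_i-a_i)=\tau_ir_i(1-a_i)\le\tau_ir_i(1-\tau_ir_i).$$

Divide by $1-\tau_ir_i>0$ and use $1-\sigma_i=(1-\tau_i)/(1-\tau_ir_i)$. ∎

### A.7 Proof of Proposition 7

*Termination.* The sum $\sum_R\pi(R)(C(R)-\kappa)$ is initially nonpositive, and no iteration changes it. Hence $R_1$ exists whenever $R_2$ does. Each iteration exhausts the mass of a set, so there are at most as many iterations as input sets. An iteration replaces the two numbers $\pi(R_j)\,|C_j-\kappa|$, $j=1,2$, by subtracting their minimum from both. So all encoding lengths stay polynomial.

*Feasibility.* We have $b+\rho=1-\lambda(1-\rho)=\kappa/C_2<1$. Thus $\mathbf h^1,\mathbf h^2\in[0,1]^I$, with $C(\mathbf h^1)\le C_1+bC_2=\kappa$ and $C(\mathbf h^2)=\kappa$. The sets output in the last step are within the budget, and they are output unchanged.

*Value.* Fix a path and an iteration, and write $g=g_p$ and $g_j=g(R_j)$. The function $g$ is monotone, with $g(\mathbf 0)=0$. It is concave along every segment from $\mathbf h$ to $\mathbf h'\ge\mathbf h$ in the cube, because a product of nonnegative, nonincreasing affine functions is convex. Therefore $(1-\nu)g(\mathbf h^1)+\nu g(\mathbf h^2)$ is at least

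$$\Gamma(g_1,g_2)=(1-\nu)\big[(1-b)g_1+b\max\{g_1,g_2\}\big]+\nu(b+\rho)g_2.$$

It suffices to prove $\Gamma(g_1,g_2)\ge\frac89\big(\lambda g_1+(1-\lambda)g_2\big)$ for $g_1,g_2\ge0$. Both sides are linear on each of the cones $g_1\ge g_2$ and $g_1\le g_2$, so we check the three extreme rays.

- $\Gamma(1,0)=1-\nu\ge\lambda$.
- $\Gamma(0,1)=b+\nu\rho$. If $\rho\ge\frac19$, this equals $\frac89(1-\lambda)$. Otherwise it equals $b>\frac89(1-\lambda)$.
- $\Gamma(1,1)=1-\nu\lambda(1-\rho)$. If $\rho<\frac19$, this equals $1$. Otherwise, since $\rho+\frac1{9\rho}\ge\frac23$,

$$\nu\lambda(1-\rho)=\lambda(1-\lambda)\Big(\tfrac{10}9-\rho-\tfrac1{9\rho}\Big)\le\tfrac14\cdot\tfrac49=\tfrac19.$$

Multiply by $\mu$, sum over the iterations, and add the unchanged sets. ∎

### A.8 Proof of Proposition 8

By Proposition 3, it is enough to bound $\Psi(\mathbf y,p)=\prod_{i\in p}(1-a_i)$. This vanishes if some $a_i=1$. Otherwise write it as $\mathrm e^{-\ell}$, where $\ell=-\sum_{i\in p}\ln(1-a_i)$. By (4b), $\ell\ge\sum_{i\in p}a_i\ge1-u(p)$.

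We claim that every station with $a_i<1$ satisfies

$$-\tfrac52\ln(1-a_i)\ \ge\ w(\tau_i)y_i+\tfrac32\tau_ir_i.\tag{8}$$

If $a_i=0$, both sides are zero. Otherwise drop the index and note that $0<a\le\tau\le1$. Dividing the right side by $a$ gives

$$1+\tau+\frac{\tau^2}2+\frac32\cdot\frac{1-\tau}{1-a}.$$

For fixed $a$, this is convex in $\tau\in[a,1]$. Its values at the endpoints are $\frac52+a+\frac{a^2}2$ and $\frac52$. The left side of (8), divided by $a$, is at least $\frac52\big(1+\frac a2+\frac{a^2}3\big)$, which exceeds both values. This proves (8).

Summing (8) along $p$ and using (4c) gives $\frac52\ell\ge\frac52-\frac92u(p)+\frac32B_p$. That is, $\ell\ge1-\frac95u(p)+\frac35B_p$. ∎

### A.9 Proof of Proposition 9

For $B\ge1-z$, both $\varphi_{\rm cut}$ and $\varphi_{\rm dir}$ are nonincreasing in $B$. So we may assume $z+B\le1$. On this triangle we must show $H\le0$, where

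$$H(z,B)=\mathrm e^{-B}\Big(\frac1{24}+\frac{z+B}3\Big)+\frac58\,\varphi_{\rm dir}(z,B)-\frac3{10}-\frac7{10}z.$$

For fixed $B$, the function $H$ is convex in $z$ on each side of $z=\frac34B$, the point where the two exponents in $\varphi_{\rm dir}$ agree. It therefore suffices to check the three segments $z=0$, $\ z=\frac34B$ and $z=1-B$. We use the following values, correct to six decimals:

$$\mathrm e^{-2/5}\approx0.670320,\quad\mathrm e^{-31/25}\approx0.289384,\quad\mathrm e^{-1/4}\approx0.778801,\quad\mathrm e^{-13/16}\approx0.443747.$$

*Segment 1: $z=0$ and $B\in[0,1]$.* Here $H$ equals

$$H_1(B)=\mathrm e^{-B}\big(\tfrac1{24}+\tfrac B3\big)+\tfrac58\mathrm e^{-1-3B/5}-\tfrac3{10}.$$

Since $1+\frac35B\ge B$,

$$H_1''(B)=\mathrm e^{-B}\big(\tfrac1{24}+\tfrac B3-\tfrac23\big)+\tfrac9{40}\mathrm e^{-1-3B/5}\le\mathrm e^{-B}\big(\tfrac38-\tfrac23+\tfrac9{40}\big)<0.$$

At $B=\frac25$,

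$$H_1=\tfrac7{40}\mathrm e^{-2/5}+\tfrac58\mathrm e^{-31/25}-\tfrac3{10}<-0.0018,\qquad|H_1'|=\big|\tfrac{19}{120}\mathrm e^{-2/5}-\tfrac38\mathrm e^{-31/25}\big|<0.0025.$$

A concave function lies below its tangent, so $H_1\le-0.0018+\frac35\cdot0.0025<0$ on $[0,1]$.

*Segment 2: $z=\frac34B$ and $B\in[0,\frac47]$.* Here $H$ equals

$$H_2(B)=\mathrm e^{-B}\big(\tfrac1{24}+\tfrac{7B}{12}\big)+\tfrac58\mathrm e^{-1+3B/4}-\tfrac3{10}-\tfrac{21}{40}B.$$

Since $1-\frac34B\ge B$ on this range,

$$H_2''(B)=\mathrm e^{-B}\big(\tfrac1{24}+\tfrac{7B}{12}-\tfrac76\big)+\tfrac{45}{128}\mathrm e^{-1+3B/4}\le\mathrm e^{-B}\big(\tfrac38-\tfrac76+\tfrac{45}{128}\big)<0.$$

At $B=\frac14$,

$$H_2=\tfrac3{16}\mathrm e^{-1/4}+\tfrac58\mathrm e^{-13/16}-\tfrac{69}{160}<-0.007,\qquad|H_2'|=\big|\tfrac{19}{48}\mathrm e^{-1/4}+\tfrac{15}{32}\mathrm e^{-13/16}-\tfrac{21}{40}\big|<0.01.$$

Hence $H_2\le-0.007+\frac13\cdot0.01<0$ on $[0,\frac47]$.

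*Segment 3: $z=1-B$ and $B\in[0,1]$.* Here $H$ equals

$$H_3(B)=\tfrac38\mathrm e^{-B}+\tfrac58\exp\big(-\max\{B,\ \tfrac{12}5B-\tfrac45\}\big)-1+\tfrac7{10}B.$$

This is convex on $[0,\frac47]$ and on $[\frac47,1]$. At the endpoints, $H_3(0)=0$, $\ H_3(\frac47)=H_2(\frac47)<0$ and $H_3(1)=H_1(1)<0$. ∎

### A.10 Proof of Proposition 10

Let $n=|I|$. The marginals $m_i=\Pr_{S\sim\mathbf x}[i\in S]$ are known by Proposition 3. Call $i$ *rare* if $m_i<\varepsilon/n$. Draw $N=\lceil4n^3/\varepsilon^3\rceil$ independent sets from $\mathbf x$. Let $\hat{\mathbf x}$ play $\{i\}$ with probability $m_i$ for each rare $i$. With the remaining probability, which is at least $1-\varepsilon$, it plays a uniformly chosen sample.

Fix $p$. Let $X(S)=1-\prod(1-\tau_i)$, where the product is over the non-rare stations of $S\cap p$. Let $\bar\tau$ be the largest inspection probability of a non-rare station on $p$, or $0$ if there is none. Then $0\le X\le n\bar\tau$ and $\mathbb EX\ge\bar\tau\varepsilon/n$.

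By the Chernoff bound, the sample mean of $X$ is below $(1-\varepsilon)\mathbb EX$ with probability at most $\exp(-N\varepsilon^3/(2n^2))\le\mathrm e^{-2n}$. The function $X$ depends only on $p\cap I$, which has at most $2^n$ possible values. So with probability at least $1-\mathrm e^{-n}$, every path satisfies

$$1-\Phi(\hat{\mathbf x},p)\ \ge\ (1-\varepsilon)^2\,\mathbb EX+\sum_{\text{rare }i\in p}\tau_im_i\ \ge\ (1-\varepsilon)^2\big(1-\Phi(\mathbf x,p)\big).$$

The last step is the union bound. Multiplying by $f_p$ and summing gives (2) with ratio $(1-\varepsilon)^2\alpha$. ∎

### A.11 Proof of Proposition 11

Feige [1998] shows that it is NP-hard to choose $k$ of $m$ given sets so as to cover at least $1-1/\mathrm e+\varepsilon$ times the optimal number of elements.

Take nodes $s,v_1,\dots,v_m,t$, with all forward arcs, each of capacity equal to the number of elements. Put a perfect station on each $v_j$. For each element, send one unit along the path that visits exactly the nodes of the sets containing it. The flow intercepted by $S$ is then the number of elements that $S$ covers. ∎

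### A.12 Proof of Proposition 12

Take two parallel arcs from $s$ to $v$ and three from $v$ to $t$, all of capacity $1$. Put a perfect station on every arc except one arc $e_0$ from $s$ to $v$, and let $k=2$.

Setting all $y_i=\frac12$ and $u_{e_0}=\frac12$, with all other prices zero, is feasible for (4). So $L\le\frac12$.

Let $\mathbf f$ send $\frac13$ along each of the six paths, so that $|\mathbf f|=2$. Any two stations leave two paths untouched. Hence every strategy intercepts at most $\frac43=\frac89(2-\frac12)\le\frac89(|\mathbf f|-L)$. ∎

### A.13 Proof of Theorem 13

We use the following result [Berman and Karpinski, 1999]. There is a constant $\gamma>0$ such that, given an $n$-vertex graph $Q$ of maximum degree $3$ and an integer $j$, it is NP-hard to distinguish between two cases:

- (yes) $Q$ has a vertex cover of size at most $j$;
- (no) every vertex cover of $Q$ has size at least $j+\gamma n$.

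We may assume $j<n$ and $\gamma n\ge8$. Let $M=\lceil20/\gamma\rceil$ and $\alpha_0=1-M^{-4}$.

*Construction.* Greedily find a proper coloring $\chi$ of $Q$ with colors $1,\dots,4$. The network consists of $s$, $t$, four hubs $s_1,\dots,s_4$, and the vertices of $Q$. Its arcs are:

- $(s,s_l)$ for each hub;
- $(s_{\chi(v)},v)$ and $(v,t)$ for each vertex $v$;
- $(v,v')$ for each edge of $Q$, oriented so that $\chi(v)<\chi(v')$.

The arc $(v,t)$ has capacity $3M^{\chi(v)}$, and all other arcs have capacity $2nM^4$. Hub $s_l$ carries a station with inspection probability $1-M^{-l}$. Each vertex of $Q$ carries a perfect station. The budget is $k=j+4$.

Let $\mathbf f$ send $M^{\chi(v')}$ units along $s,s_{\chi(v)},v,v',t$ for each oriented edge $(v,v')$. By the degree bound, $\mathbf f$ is feasible and $|\mathbf f|\le\frac32nM^4$.

*No case.* Every pure strategy $S$ leaves at least $\gamma n-4\ge\gamma n/2$ edges of $Q$ uncovered. Each such edge $(v,v')$ delivers at least $M^{\chi(v')-\chi(v)}\ge M$ units. So $U_a(S,\mathbf f)\ge10n$.

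*Yes case.* Operate the hubs and a vertex cover. Every path through two vertices of $Q$ is then blocked. The only other paths are $s,s_{\chi(v)},v,t$, and each delivers at most $3M^{\chi(v)}M^{-\chi(v)}=3$ units under any feasible flow. Thus $U^*\le3n$. A strategy $\mathbf x$ of ratio $\alpha_0$ satisfies

$$U_a(\mathbf x,\mathbf f)\le\alpha_0U^*+(1-\alpha_0)|\mathbf f|\le4.5\,n.$$

By Markov's inequality, a sample $S\sim\mathbf x$ has $U_a(S,\mathbf f)<10n$ with probability at least $0.55$.

Now run the sampler for at most twenty times its expected running time bound, and accept exactly when it returns a set $S$ with $U_a(S,\mathbf f)<10n$. This procedure never accepts in the no case. It accepts with probability at least $\frac12$ in the yes case. Hence NP = RP. ∎
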